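\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Info}{\operatorname{Info}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\Pstar}{\mathsf{P}^\star}
\newcommand{\igc}{\textsf{IGC}}

\begin{document}

\begin{center}
{\Large\bfseries The range of interaction growth complexity:\\
Martingale limits and minimax schedules for discrete diffusion}

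\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine which functions arise as the interaction growth complexity
(\igc) of a high-dimensional discrete distribution. For any reference
law, the limits of the bivariate \igc{} kernel per coordinate are
exactly those generated by martingales in the probability simplex of a
single symbol. For binary data with a uniform or absorbing reference, a
function is a limit of \igc{} densities if and only if an explicit
scalar differential equation has a solution in a prescribed interval.
These descriptions reduce worst-case questions about product-reference
diffusion to one-symbol problems. For each reference we obtain a fixed
schedule whose $N$-step KL error is at most $\Pstar d/N$ for every
target in every dimension $d$. The constant is optimal for the
discretization error, and tuning the schedule to the target improves
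the worst case by a factor of exactly two as $N\to\infty$. For binary
data, $\Pstar=0.957\ldots$ under the uniform reference and $\Pstar=1$
under the absorbing reference. For $S$ symbols the ordering eventually
reverses: the two constants are $\log S+\frac12\log\log S+O(1)$ and
$\log S+O(1)$.
\end{abstract}

\section{Introduction}

Discrete diffusion samplers generate a vector of $d$ symbols by running
a coordinatewise noising process backwards~\cite{Aus21,Lou24}. They
save time by updating all coordinates at once, and they pay for this by
ignoring the dependence among the updates. Wainwright~\cite{WaiIGC}
showed that the cost is described exactly by the bivariate
\emph{interaction growth complexity} (\igc) kernel of the target. The
diagonal of this kernel, the \igc{} density, determines the best
stepsizes. His examples have densities with one, two or three peaks,
and their shapes change with the reference law. In this paper we study
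the inverse problem of deciding which shapes are possible at all.

\subsection{Our contributions}

We address two questions.
\begin{quote}
\textbf{Q1:} Which kernels and densities are the \igc{} of some target?

\smallskip
\textbf{Q2:} Which target is hardest for a given reference, and which
schedule is best against all targets?
\end{quote}

The \igc{} kernel is a functional of the leave-one-out denoisers, each
of which is a martingale along the path. The $d$ denoisers come from one
joint law, so one might expect further constraints. Our answer to
\textbf{Q1} is that none survives in high dimensions: \emph{every}
martingale in the simplex is the limiting denoiser of a typical
coordinate (Theorem~\ref{ThmRange}). The densities can be approximated
in $L^1$, which is strong enough to carry over the square-root
functional that governs optimal schedules. For binary data with a
uniform or absorbing reference, we then eliminate the martingale and
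obtain a test by a scalar differential equation (Theorem~\ref{ThmODE}).
As a by-product, we find the optimal constants in the bounds of
aggregate \igc{} by total correlation and dual total correlation.

Turning to \textbf{Q2}, we give an exact formula for the worst-case
discretization error of any grid, and we solve the minimax problem over
grids (Theorem~\ref{ThmMinimax}). Theorem~\ref{ThmValues} evaluates the
minimax constant for the standard references. In particular, among all
distributions on hypercubes of all dimensions, a string of duplicated
fair bits has the largest fine-partition complexity per coordinate under
uniform diffusion. The corresponding statement is false for every larger
alphabet.

\subsection{Related work}

The kernel, its error representation, and the comparison of Bregman
generators through their Hessians are due to Wainwright~\cite{WaiIGC}.
Dmitriev, Huang and Wei~\cite{DHWa} proved an
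$\widetilde O(d/\varepsilon)$ iteration bound for uniform
$\tau$-leaping. Bounds in terms of dual total correlation ($\DTC$) were
obtained in the papers~\cite{DHWb,WaiIGC,CW26}. For instance, Chen and
Wang~\cite[Theorem 3.1]{CW26} use
$O((1+\DTC/\varepsilon)\log(edS/\varepsilon))$ steps, and $\DTC$ can be
of order $d\log S$. In the worst case, our bound
$\lceil\Pstar d/\varepsilon\rceil$ removes the factor
$\log(edS/\varepsilon)$ and identifies the constant.

For masking, the error depends on a univariate information
profile~\cite{CCL25,LZ25,WaiUGC,SZ26}. Chen, Cong and Li~\cite{CCL25}
use codes to build targets with prescribed profiles, and the upper bound
$d\log S/N$ is known; see~\cite[Proposition 2]{SZ26}. Zhao and
Cai~\cite{ZC26} study randomized schedules. We include masking only for
comparison. Random codebooks, whose denoisers make a single jump, are
analyzed in the papers~\cite{WaiUGC,CW26}.

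Our tools come from information theory. The targets that we construct
are superposition codes~\cite{Cov72,Ber73}, analyzed by threshold
decoding and soft covering~\cite{Wyn75,HV93,Cuf13}. Single-letter
descriptions of output entropies of degraded channels are
classical~\cite{WW75,CK11}. Such entropies do not determine the \igc{}
kernel, which places one coordinate at a different noise level from the
others. Leave-one-out posteriors underlie the generalized area
theorem~\cite{MMRU09}, and threshold behavior of estimation errors for
good codes and layered codes in Gaussian noise appears
in~\cite{PSS07,MGS10}. Lemma~\ref{LemGerber} below is a version, for
entropy production, of Mrs.\ Gerber's lemma~\cite{WZ73}; see
also~\cite{SSZ05}. Optimizing over martingales by concave envelopes goes
back to Aumann and Maschler~\cite{AM95}.

\section{Overview: Interaction growth complexity and martingales}

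In this section we recall the sampler, express its complexity in terms
of one martingale, and work out three examples.

\subsection{Product-reference diffusion}

Let $\A$ be an alphabet with $S\ge2$ symbols, and let $\Delta$ be its
probability simplex, with vertices $e_x$. A \emph{target} is a random
vector $Z\in\A^d$. Suprema over targets range over all dimensions $d$.
We fix one reference law $\nu$ on $\A\cup\{\star\}$, used for every
coordinate. It is \emph{uniform} if it is uniform on $\A$,
\emph{absorbing} if it is a point mass in $\A$, and \emph{masking} if it
is the point mass at $\star$. Logarithms are natural.

We index the noising process by the reliability $s\in[0,1]$. Thus
$X_1=Z$, and for $a<b$ each coordinate of $X_a$ independently copies
that of $X_b$ with probability $a/b$ and is otherwise drawn from $\nu$.
Given a grid $\mathbf s$ of the form $0=s_0<\dots<s_N=1$, the sampler
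starts from $\nu^{\otimes d}$. In step $j$ it samples from the product
of the one-site marginals of $\Law(X_{s_j}\mid X_{s_{j-1}})$. Its first
and last steps are the initialization and completion of~\cite{WaiIGC}.
By the chain rule and data processing, the output satisfies
\begin{equation}\label{EqnErr}
\KL(\Prob_Z\|\Prob_{\widehat Z})\le
\Err(Z;\mathbf s):=\sum_{j=1}^N\TC(X_{s_j}\mid X_{s_{j-1}}),
\end{equation}
where $\TC$ denotes total correlation. We call $\Err$ the
\emph{discretization error}.

\subsection{The \igc{} of a martingale}

Let $\pi_{i,s}=\Law(Z_i\mid X_{s,-i})$ be the leave-one-out denoiser.
With $I$ an independent uniform coordinate, we call $\pi_s=\pi_{I,s}$
the \emph{denoiser process} of $Z$. It is a martingale in $\Delta$,
because the contexts become more informative as $s$ increases. Define
\[
\T_up=up+(1-u)\nu,\qquad \Phi_u(p)=-\Ent(\T_up),\qquad
\Psi_u(p)=\partial_u\Phi_u(p).
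\]
The function $\Phi$ is continuous on $[0,1]\times\Delta$, and $\Psi$ is
continuous on $(0,1)\times\Delta$. For any martingale
$M=(M_s)_{s\in[0,1]}$ in $\Delta$, with no path regularity assumed, set
\[
c_M(u,s)=\E\Phi_u(M_s)-\E\Phi_u(M_0),\qquad
D_u(a,b)=\E\Psi_u(M_b)-\E\Psi_u(M_a).
\]

For $M=\pi$ we obtain the cut information
$c_Z(u,s)=\frac1d\sum_i\Info(X_{u,i};X_{s,-i})$, which is smooth on
$(0,1)^2$. The \igc{} kernel and density, per coordinate and in
reliability time, are
\[
Q_Z(u,s)=\partial_u\partial_sc_Z(u,s),\qquad h_Z(s)=Q_Z(s,s).
\]
The paper~\cite{WaiIGC} uses the time $\lambda=\log(s^2/(1-s^2))$, in
which the density is $d\,(ds/d\lambda)^2h_Z(s)$. Over the full path, its
aggregate mass and fine-partition complexity are therefore
\[
\mathsf G(Z)=d\int_0^1\frac{s(1-s^2)}2h_Z(s)\,ds,\qquad
\mathsf P(Z)=d\Big(\int_0^1\sqrt{h_Z(s)}\,ds\Big)^2.
\]
In this notation, the error representation
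of~\cite[Proposition 3]{WaiIGC} reads
\begin{equation}\label{EqnOneStep}
\TC(X_b\mid X_a)=d\int_a^bD_u(a,u)\,du.
\end{equation}
It extends to $a=0$ and $b=1$ by continuity and monotone convergence.

Both $\Phi_u$ and $\Psi_u$ are sums of functions of the single entries
$p_x$. Writing $\tau=up_x+(1-u)\nu_x$ and using primes for derivatives
in $p_x$, we have
\begin{equation}\label{EqnHess}
\Phi_u''=\frac{u^2}{\tau},\qquad
\Psi_u''=\frac u\tau+\frac{u\nu_x}{\tau^2},\qquad
\partial_u\Psi_u''=\frac{2\nu_x^2}{\tau^3}.
\end{equation}
If two such sums satisfy $F''\le G''$ in every entry, then by Jensen's
inequality the increments of $\E F(M_s)$ are at most those of
$\E G(M_s)$. We refer to this as \emph{Hessian comparison}. Since
$\tau\ge up_x$ and $\tau\ge(1-u)\nu_x$, we have
$0\le\partial_u\Psi_u''\le\frac{2}{u(1-u)}\Psi_u''$. Hence for $a\le b$
and $0<u\le v<1$,
\begin{equation}\label{EqnSandwich}
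0\le D_u(a,b)\le D_v(a,b)\le\rho(u,v)D_u(a,b),\qquad
\rho(u,v):=\Big(\frac{v(1-u)}{u(1-v)}\Big)^2.
\end{equation}
This is a form of the exponential sandwich of~\cite{WaiIGC}.

We say that a martingale $M$ \emph{has density}
$h\in L^1_{\rm loc}(0,1)$ if
\begin{equation}\label{EqnDensity}
D_a(a,b)\le\int_a^bh(s)\,ds\le D_b(a,b)\qquad\text{for all }0<a<b<1.
\end{equation}
If $D_u(a,b)=\int_a^bQ(u,s)\,ds$ for a kernel $Q$ that is nondecreasing
in $u$, then $M$ has density $Q(s,s)$. In particular, the denoiser
process has density $h_Z$.

\subsection{Three examples}\label{SecExamples}

In the last two examples, $\alpha$ is a nondecreasing and locally
absolutely continuous function on $(0,1)$. We call such a function a
\emph{clock}.

\paragraph{All or nothing.}
Under the uniform reference, let $C(z)=\KL(\T_ze_x\|\nu)$, so that
\[
C'(z)=\frac{S-1}{S}\log\frac{1+(S-1)z}{1-z}.
\]
Let $M$ jump from $\nu$ to a uniform vertex at an independent time with
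density $f$. Its kernel is $Q(u,s)=C'(u)f(s)$, which has rank one.

\paragraph{A second look.}
Again under the uniform reference, let $M_s$ be the posterior of a
uniform symbol given its noised version at reliability
$\alpha(s)\in[0,1]$. Then $\E\Phi_u(M_s)=C(u\alpha(s))-\log S$, so
\begin{equation}\label{EqnLook}
Q(u,s)=g_S(u\alpha(s))\,\alpha'(s),\qquad g_S(z):=C'(z)+zC''(z).
\end{equation}
The clock $\alpha(s)=s$ gives the denoiser process of a \emph{duplicated
pair}, in which $Z_1=Z_2$ is uniform. For $S=2$,
\begin{equation}\label{EqnG}
g_2(z)=\artanh z+\frac z{1-z^2}=\sum_{k\ge1}\frac{2k}{2k-1}z^{2k-1}.
\end{equation}

\paragraph{Elimination.}
Let $\A=\{0,1\}$ and $\nu=\delta_0$, and identify $p\in\Delta$ with the
probability of the symbol $1$. Then $\Psi_u(p)=p\log\frac{up}{1-up}$.
For a mean $\mu\in(0,1]$, a clock with values in $[\mu,1]$, and $U$
uniform on $[0,1]$, let $M_s=\alpha(s)\mathbf 1\{U\le\mu/\alpha(s)\}$.
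This martingale has kernel
\begin{equation}\label{EqnElim}
Q(u,s)=\frac{\mu\,\alpha'(s)}{\alpha(s)(1-u\alpha(s))}.
\end{equation}
The choice $\mu=\frac12$ and $\alpha(s)=1/(2-s)$ gives the denoiser
process of a \emph{complementary pair}, in which $Z_1=1-Z_2$ is a fair
bit. Its density is $1/(4(1-s))$.

\section{The range of the \igc{} kernel and density}

We first describe the range for an arbitrary alphabet and reference, and
then make it explicit for binary data.

\subsection{A general characterization}

Let $\Hset$ be the closure in $L^1_{\rm loc}(0,1)$ of the densities
$h_Z$ of all targets.

\begin{theorem}[Every martingale is a limiting denoiser]\label{ThmRange}
Fix any alphabet and reference.
\begin{enumerate}
\item[(a)] In the topology of finite-dimensional distributions, the
closure of the set of denoiser processes is the set of all martingales
in $\Delta$. Consequently, the pointwise closure of the functions $c_Z$
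is the set of all functions $c_M$.
\item[(b)] A function belongs to $\Hset$ if and only if it is the
density of a martingale in $\Delta$.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofRange} for the proof.

The set of martingales does not depend on $\nu$. Any denoiser dynamics
seen under one reference can therefore be approximated under any other
reference, by changing the target. The set is also closed under time
changes. We may thus move the increments of a denoiser to the times at
which they are most costly, and the result is still realized by targets.
The following corollary is a first use of this freedom. It sharpens the
bound $\mathsf G\le2\min\{\TC,\DTC\}$ of~\cite[Corollary 2]{WaiIGC}.

\begin{corollary}[Optimal constants]\label{CorTC}
For every reference and target,
\[
\mathsf G(Z)\le\min\big\{\TC(Z),\ \tfrac98\DTC(Z)\big\}.
\]
The constant $1$ is optimal for every reference. The constant $9/8$ is
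optimal whenever $S\ge3$ and $\nu$ charges at least two symbols of $\A$.
\end{corollary}
\noindent See Appendix~\ref{AppTC} for the proof.

\subsection{An explicit test for binary data}

Under masking, $\Psi_u''=1/p_x$ does not depend on $u$, and $\Hset$
consists of the nonnegative functions with $\int h\le\log S$. For the
other standard references the constraint is nonlinear.

\begin{theorem}[Densities on the hypercube]\label{ThmODE}
Let $S=2$ and $h\in L^1_{\rm loc}(0,1)$.
\begin{enumerate}
\item[(a)] Under the uniform reference, $h\in\Hset$ if and only if some
clock with values in $[0,1]$ solves
\[
g_2(s\alpha(s))\,\alpha'(s)=h(s)\qquad\text{for almost every }s.
\]
\item[(b)] Under the absorbing reference, $h\in\Hset$ if and only if,
for some $\mu\in(0,1]$, some clock with values in $[\mu,1]$ solves
\[
\frac{\mu\,\alpha'(s)}{\alpha(s)(1-s\alpha(s))}=h(s)
\qquad\text{for almost every }s.
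\]
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofODE} for the proof.

The necessity involves no limit. Under uniform noise, every distribution
on a hypercube has exactly the \igc{} density of a second look at a
single bit, run on a suitable clock.

The theorem also shows that the density does not determine the kernel.
The all-or-nothing martingale with $f\equiv1$ has kernel $\artanh u$. By
part (a), a second-look martingale has the same density. Its
kernel~\eqref{EqnLook} is different, since as $u\to1$ it is either
bounded or has a pole. This gives a precise sense to the observation
in~\cite{WaiIGC} that the complexity is bivariate.

\section{Worst-case analysis and minimax schedules}

We now apply the characterization to sampling, first for a given grid
and then for the best grid.

\subsection{The worst case for a given grid}

Let $\operatorname{cav}$ denote the upper concave envelope on $\Delta$.

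\begin{proposition}\label{PropGrid}
For any reference and grid, put $F_j=\Phi_{s_j}-\Phi_{s_{j-1}}$, and
define $V_N=0$ and $V_{j-1}=\operatorname{cav}(V_j+F_j)-F_j$. Then
\begin{equation}\label{EqnGrid}
\sup_Z\frac{\Err(Z;\mathbf s)}d
=\sup_M\sum_{j=1}^N\int_{s_{j-1}}^{s_j}D_u(s_{j-1},s_j)\,du
=\sup_{p\in\Delta}V_0(p).
\end{equation}
\end{proposition}

\begin{proof}
The left side is at most the middle by~\eqref{EqnOneStep}, since
$D_u(a,u)\le D_u(a,b)$ for $u\le b$. Conversely, given $M$, apply
Theorem~\ref{ThmRange}(a) to the martingale that starts at $M_0$ and
equals $M_{s_j}$ throughout $(s_{j-1},s_j]$. For a step $[a,b]$ and
small $\eta>0$, equation~\eqref{EqnOneStep} gives
\[
\frac{\TC(X_b\mid X_a)}d\ge\int_{a+\eta}^bD_u(a,a+\eta)\,du
=\E(\Phi_b-\Phi_{a+\eta})(\pi_{a+\eta})-\E(\Phi_b-\Phi_{a+\eta})(\pi_a).
\]
Pass to the limit in the target and then let $\eta\to0$. The right side
tends to $\E F_j(M_{s_j})-\E F_j(M_{s_{j-1}})$, which is the $j$th term
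of the middle expression. The second equality follows by backward
induction, because $(\operatorname{cav}F)(p)$ is the supremum of $\E F$
over laws with mean $p$.
\end{proof}

\subsection{Minimax schedules}

With infima taken over grids with at most $N$ steps, define
\[
\Pstar=\sup_Z\frac{\mathsf P(Z)}d,\qquad
\mathsf E_N^{\rm fix}=\inf_{\mathbf s}\sup_Z\frac{\Err(Z;\mathbf s)}d,
\qquad
\mathsf E_N^{\rm tun}=\sup_Z\inf_{\mathbf s}\frac{\Err(Z;\mathbf s)}d.
\]
In the last quantity, the grid may be tuned with full knowledge of the
target. For an almost everywhere positive probability density $f$ on
$(0,1)$, the \emph{quantile grid} is given by $\int_0^{s_j}f=j/N$.

\begin{theorem}[Minimax discretization error]\label{ThmMinimax}
For any alphabet and reference, $\Pstar$ is finite and the following
hold.
\begin{enumerate}
\item[(a)] Suppose that $\int h_Z/f\le B$ for all targets. Then for
every $N\ge1$ and every target, the quantile grid of $f$ satisfies
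\[
\KL(\Prob_Z\|\Prob_{\widehat Z})\le\Err(Z;\mathbf s)\le\frac{Bd}N.
\]
The smallest $B$ for which such an $f$ exists is $\Pstar$, and it is
attained.
\item[(b)] As $N\to\infty$, we have $N\mathsf E_N^{\rm fix}\to\Pstar$
and $N\mathsf E_N^{\rm tun}\to\Pstar/2$.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{SecProofMinimax} for the proof.

Part (a) has no boundary terms and no lower restriction on $N$. The
factor two in part (b) arises because, against a known grid, a target
can place its increments just after the grid points. The proof shows
that a random shift of the grid already achieves the tuned value. In the
worst case, knowledge of the target therefore gives no first-order gain
over randomization.

\subsection{Effects of the reference}

\begin{theorem}[Values of the minimax constant]\label{ThmValues}
The constant $\Pstar$ is given by the following table, where the $O(1)$
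terms are bounded uniformly in $S\ge4$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
\text{Reference}&S=2&S\ge4\\\hline
\text{masking}&\log2=0.693\ldots&\log S\\
\text{uniform}&\big(\int_0^1\sqrt{g_2(s^2)}\,ds\big)^2=0.957\ldots
 &\log S+\frac12\log\log S+O(1)\\
\text{absorbing}&1&\log S+O(1)
\end{array}
\]
For $S=2$, the supremum is attained by the duplicated pair under the
uniform reference, and by the complementary pair under the absorbing
reference. For $S\ge3$ and the uniform reference, the duplicated pair
does not attain it.
\end{theorem}
\noindent See Section~\ref{SecProofValues} for the proof.

The proof gives explicit schedules for Theorem~\ref{ThmMinimax}(a). For
binary data, the minimax choices are $f(s)\propto\sqrt{g_2(s^2)}$ under
the uniform reference and $s_j=1-(1-j/N)^2$ under the absorbing
reference. For the uniform reference on a large alphabet, the choice
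\[
f(s)\propto\sqrt{\log S+\frac1{2(1-s)}}
\]
achieves $B=\Pstar+O(1)$.

\section{Proofs}

We use the following observation repeatedly. If independent targets are
concatenated, then the law of the denoiser process is the mixture of the
individual laws, with weights proportional to the dimensions. The
densities $h_Z$ average in the same way. Hence the closures in
Theorem~\ref{ThmRange} are convex, and they contain the averages over
any finitely valued random choice of target.

\subsection{Proof of Theorem~\ref{ThmRange}}\label{SecProofRange}

The proof rests on two lemmas. The first realizes a martingale with
finitely many jumps, and locates each jump to within $O(d^{-1/2})$.

\begin{lemma}[Layered codes]\label{LemCode}
Let $M_0,\dots,M_K$ be a martingale with finitely many values in
$\Delta$, and let $0<\theta_1<\dots<\theta_K<1$. Write
$k(s)=\#\{l:\theta_l\le s\}$ and $\delta(s)=\min_l|s-\theta_l|$. For
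every $d$, there exist a finitely valued random variable $\Code$, a
vector $Z\in\A^d$, and copies $(M_{i,0},\dots,M_{i,K})$ of the
martingale such that
\[
\E\big\|\Law(Z_i\mid\Code,X_{s,-i})-M_{i,k(s)}\big\|_1
\le\frac{C_0}{d\,\delta(s)^2}\qquad\text{for all }i\le d,\ s\in[0,1].
\]
The constant $C_0$ does not depend on $(d,i,s)$.
\end{lemma}

The second shows that no jump can be sharper than this scale.

\begin{lemma}\label{LemPeak}
Every target satisfies
$h_Z(s)\le\frac2{1-s}\sqrt{\frac{dS}{s(1-s)}}$.
\end{lemma}

We prove both lemmas after the theorem. Note that any martingale
$M_0,\dots,M_K$ is a uniform limit of finitely valued ones: replace
$M_k$ by its conditional mean given fine quantizations of
$M_0,\dots,M_k$.

\paragraph{Proof of part (a).}
By the theorems of Tychonoff and Kolmogorov, the laws of $\Delta$-valued
processes form a compact set in the stated topology. The martingales
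form a closed subset. Indeed, they are defined by the identities
$\E[(M_b-M_a)\varphi(M_{t_1},\dots,M_{t_n})]=0$ for continuous $\varphi$
and $t_1,\dots,t_n\le a<b$.

Conversely, fix a martingale and times $0=t_0<\dots<t_K=1$. Approximate
$(M_{t_k})$ by a finitely valued martingale, and apply
Lemma~\ref{LemCode} with $\theta_k\in(t_{k-1},t_k)$. Averaged over
$\Code$, the law of $(\pi_{t_k})$ for the target $\Law(Z\mid\Code)$
converges to that of the approximating martingale. By convexity, $M$
lies in the closure. The claim about $c_Z$ follows because the map from
the law of $M$ to $c_M$ is continuous on a compact set.

\paragraph{Proof of part (b).}
Suppose that $h_{Z_n}\to h$ in $L^1_{\rm loc}$. Any limit point of the
corresponding denoiser processes is a martingale that
satisfies~\eqref{EqnDensity} with this $h$.

Conversely, let $M$ have density $h$, and suppose that $h\notin\Hset$. By
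convexity and the Hahn--Banach theorem, there are a compact interval
$J\subset(0,1)$ and $w\in L^\infty(J)$ such that
\[
\int_Jwh>\beta:=\sup_Z\int_Jwh_Z.
\]
Partition $J$ at points $t_0<\dots<t_K$. Draw $\theta_k$ from the $k$th
cell with density proportional to $h$, or uniformly if $h$ vanishes
there, and set $m_k=D_{\theta_k}(t_{k-1},t_k)$.
By~\eqref{EqnSandwich} and~\eqref{EqnDensity}, $m_k$ is within a factor
$\rho(t_{k-1},t_k)$ of the integral of $h$ over the cell. Therefore
$\E\sum_kw(\theta_k)m_k\to\int_Jwh$ as the mesh tends to zero. We can
thus fix a partition and interior Lebesgue points $\theta_k$ of $w$ such
that
\begin{equation}\label{EqnSeparate}
\sum_kw(\theta_k)m_k>\beta.
\end{equation}
This inequality persists when $(M_{t_k})$ is replaced by a sufficiently
close finitely valued martingale, as we now assume.

Apply Lemma~\ref{LemCode} with these thresholds, and let $\bar h_d$ be
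the density of $\Law(Z\mid\Code)$ averaged over $\Code$. For fixed
$A>0$, let $W_k$ be the window of radius $A/\sqrt d$ around $\theta_k$.
At the window endpoints and outside the windows, the error in the lemma
is at most $C_0/A^2$. The function $\Psi$ is uniformly continuous on
$J\times\Delta$, and $\bar h_d$ satisfies the averaged form
of~\eqref{EqnDensity}. It follows that
\[
\limsup_{d\to\infty}\Big\{\int_{J\setminus\bigcup_kW_k}\bar h_d
+\sum_k\Big|\int_{W_k}\bar h_d-m_k\Big|\Big\}\longrightarrow0
\qquad\text{as }A\to\infty.
\]
Lemma~\ref{LemPeak} gives $\bar h_d=O(\sqrt d)$ on $J$. Since $\theta_k$
is a Lebesgue point, $\int_{W_k}|w-w(\theta_k)|\,\bar h_d\to0$ for each
fixed $A$. Hence $\int_Jw\bar h_d\to\sum_kw(\theta_k)m_k$. But
$\int_Jw\bar h_d\le\beta$, which contradicts~\eqref{EqnSeparate}.\qed

\subsubsection{Proof of Lemma~\ref{LemCode}}

Discard any layer with $M_l=M_{l-1}$ almost surely, and set
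\[
I_l(s)=\E\Phi_s(M_l)-\E\Phi_s(M_{l-1}),\qquad
R_l=I_l(\theta_l)>0,\qquad B_l=\lceil e^{dR_l}\rceil.
\]
The function $I_l$ vanishes at zero and is convex
by~\eqref{EqnSandwich}. Therefore $I_l(s)-R_l$ has the sign of
$s-\theta_l$, and its absolute value is at least $R_l|s-\theta_l|$.

\paragraph{Construction.}
Take a tree of depth $K$ in which each node at depth $l-1$ has $B_l$
children. Each node $v$ carries a label $M^v\in\Delta^d$. The root label
consists of independent copies of $M_0$. Children at depth $l$ are
labeled independently, coordinate by coordinate, using the conditional
law of $M_l$ given the labels of their ancestors. Let $\Code$ be the
labeled tree. Choose a uniform path $v_0,\dots,v_K$ from the root, put
$M_{i,l}=M_i^{v_l}$, and draw $Z_i\sim M_{i,K}$ independently. When we
do not condition on $\Code$, the tuples
$(M_{i,0},\dots,M_{i,K},Z_i)$ are independent and identically
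distributed.

Fix $s\ge\theta_1/2$, and write $X=X_s$, $k=k(s)$ and
$\delta=\delta(s)$. We may assume that $d\delta^2$ exceeds a large
constant, as the claim is otherwise trivial. Below, $\epsilon$ denotes
any quantity that is $O(1/(d\delta^2))$.

Let $P_v=\bigotimes_i\T_sM_i^v$. By the martingale property, the
conditional mean of $P_v$ given the labels of its ancestors is the
product law attached to its parent. Likewise, given the labels of
$v_0,\dots,v_l$, the vector $X$ has law $P_{v_l}$. The information
density
\[
\imath_l=\log\frac{P_{v_l}(X)}{P_{v_{l-1}}(X)}
\]
is a sum of $d$ independent terms with mean $I_l(s)$. Their second
moments are at most $4(S+1)$, because $p\log^2p\le1$ on $[0,1]$. With
$\gamma=\frac12d\delta\min_lR_l$, Chebyshev's inequality gives
\begin{equation}\label{EqnCheb}
\Prob(\imath_l\le\log B_l+\gamma)\le\epsilon\quad(l\le k),\qquad
\Prob(\imath_l>\log B_l-\gamma)\le\epsilon\quad(l>k).
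\end{equation}
The same bounds hold when coordinate $i$ is omitted. We also have
$e^{-\gamma/2}\le\epsilon$.

\paragraph{The first $k$ layers can be decoded.}
Given $v_{l-1}$ with $l\le k$, select a child whose likelihood ratio to
its parent, computed from $X_{-i}$, exceeds $B_le^\gamma$. The true
child fails this test with probability at most $\epsilon$. The ratio of
any other child has conditional mean one given $X$. By Markov's
inequality and a union bound, some wrong child passes with probability
at most $e^{-\gamma}$. Thus $v_k$ can be recovered from $(\Code,X_{-i})$
with error probability at most $\epsilon$, and so
\begin{equation}\label{EqnDecode}
\E\big\|\E[M_{i,k}\mid\Code,X_{-i}]-M_{i,k}\big\|_1\le\epsilon.
\end{equation}

\paragraph{The remaining layers are invisible.}
Let $v$ have depth $l-1\ge k$. For each child $v'$, split $P_{v'}$ into
its restriction to the set $\{P_{v'}\le B_le^{-\gamma}P_v\}$ and a
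remainder. At a point $x$, the average of the $B_l$ restrictions has
conditional variance at most $e^{-\gamma}P_v(x)^2$. The expected mass of
a remainder is the second probability in~\eqref{EqnCheb}. Therefore
\[
\E\Big\|\frac1{B_l}\sum_{v'}P_{v'}-P_v\Big\|_1
\le e^{-\gamma/2}+2\,\Prob(\imath_l>\log B_l-\gamma)\le\epsilon.
\]
The law $P=\Law(X\mid\Code,v_k)$ is the average of $P_v$ over the leaves
below $v_k$. Summing over the layers gives
$\E\|P-P_{v_k}\|_1\le\epsilon$. Since $P_{v_k}$ is a product law,
\[
\E\big\|\Law(X_i\mid\Code,v_k,X_{-i})-\T_sM_{i,k}\big\|_1
\le2\,\E\|P-P_{v_k}\|_1\le\epsilon.
\]
Take conditional expectations given $(\Code,X_{-i})$ inside the norm. We
have $\Law(X_i\mid\Code,X_{-i})=\T_s\Law(Z_i\mid\Code,X_{-i})$, and
$\T_s$ multiplies distances by $s\ge\theta_1/2$. Together
with~\eqref{EqnDecode}, this proves the claim.

For $s<\theta_1/2$, the claim follows from the case $s=\theta_1/2$ by
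Jensen's inequality, since $M_{i,0}$ is a function of $\Code$.\qed

\subsubsection{Proof of Lemma~\ref{LemPeak}}

By~\eqref{EqnHess}, we have $\Psi_s''\le2/((1-s)p_x)$. Hessian
comparison then gives
\[
h_Z(s)\le\frac2{(1-s)d}\sum_i\Big(-\frac d{ds}\Ent(Z_i\mid X_{s,-i})\Big).
\]
Generate $X_s$ using independent Bernoulli$(s)$ retention indicators
$\xi_j$, with score $W=\sum_j(\xi_j-s)/(s(1-s))$. The support of
$(Z,X_s)$ is the same for all $s\in(0,1)$. Differentiating the finite
sum that defines the entropy gives
\[
-\frac d{ds}\Ent(Z_i\mid X_{s,-i})=\E[W\log\pi_{i,s}(Z_i)].
\]
Since $\E W^2=d/(s(1-s))$ and $\E\log^2\pi_{i,s}(Z_i)\le S$, the claim
follows from the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Theorem~\ref{ThmODE}}\label{SecProofODE}

Sufficiency follows from Theorem~\ref{ThmRange}(b) and the
kernels~\eqref{EqnLook} and~\eqref{EqnElim}. For necessity, let $M$ be a
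martingale with density $h$. We treat both references together.

In the uniform case, identify $p\in\Delta$ with its mean spin
$m\in[-1,1]$. Then $\Psi_u(m)=\psi_u(|m|)$, where
\[
\psi_u(\alpha)=\alpha\artanh(u\alpha),\qquad\alpha\in\mathcal I:=[0,1].
\]
In the absorbing case, let $\mu=\E M_0$. If $\mu=0$, then $h=0$ and a
constant clock suffices. Otherwise put
\[
\psi_u(\alpha)=\mu\log\frac{u\alpha}{1-u\alpha},\qquad
\alpha\in\mathcal I:=[\mu,1].
\]
In both cases, the derivative $\psi_u'(\alpha)$ is continuous,
nondecreasing in $u$, and positive for $\alpha>0$. The equation to be
solved is $\psi_s'(\alpha(s))\alpha'(s)=h(s)$. Convexity of $\Psi_u$
gives
\begin{equation}\label{EqnEnds}
\psi_u(\min\mathcal I)\le\E\Psi_u(M_s)\le\psi_u(1).
\end{equation}

\begin{lemma}\label{LemGerber}
Let $0<u\le v<1$ and $\alpha\in\mathcal I$. If
$\psi_u(\alpha)\le\E\Psi_u(M_s)$, then $\psi_v(\alpha)\le\E\Psi_v(M_s)$.
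\end{lemma}

\begin{proof}
In the uniform case, $\psi_u'(\alpha)=g_2(u\alpha)$. The
series~\eqref{EqnG} has nonnegative coefficients, so
$z\mapsto\log g_2(e^z)$ is convex. Hence $\psi_v'/\psi_u'$ is
nondecreasing, and $\psi_v\circ\psi_u^{-1}$ is increasing and convex.
Jensen's inequality gives the claim.

In the absorbing case, let $\widetilde\E$ denote expectation weighted by
$M_s/\mu$. The hypothesis reads
$\widetilde\E\log(1/M_s-u)\le\log(1/\alpha-u)$. Apply Jensen's
inequality to the increasing concave function
$z\mapsto\log(e^z-(v-u))$.
\end{proof}

We construct the clock on the grid $t_k=k2^{-n}$, $1\le k<2^n$, while
maintaining the inequality
\begin{equation}\label{EqnInvariant}
\psi_{t_k}(\alpha(t_k))\le\E\Psi_{t_k}(M_{t_k}).
\end{equation}
Start with $\alpha(t_1)=\min\mathcal I$. If~\eqref{EqnInvariant} holds
at $k-1$, then Lemma~\ref{LemGerber} and the bounds~\eqref{EqnDensity}
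and~\eqref{EqnEnds} give
\[
\psi_{t_k}(\alpha(t_{k-1}))+\int_{t_{k-1}}^{t_k}h
\le\E\Psi_{t_k}(M_{t_k})\le\psi_{t_k}(1).
\]
We may therefore choose $\alpha(t_k)\in[\alpha(t_{k-1}),1]$ so that
$\psi_{t_k}(\alpha(t_k))$ equals the left side. This choice
preserves~\eqref{EqnInvariant}. Summing over cells and using the
monotonicity of $\psi_u'$ in $u$, we find for grid points $a<b$ that
\begin{equation}\label{EqnClock}
\psi_a(\alpha(b))-\psi_a(\alpha(a))\le\int_a^bh
\le\psi_b(\alpha(b))-\psi_b(\alpha(a)).
\end{equation}

Along a subsequence of $n$, the values converge at every dyadic point,
and~\eqref{EqnClock} passes to the limit. For fixed $u>0$, its left
inequality bounds the increments of $\psi_u\circ\alpha$ on $[u,1)$ by
integrals of $h$. So $\alpha$ extends continuously to $(0,1)$, and
$\psi_u\circ\alpha$ is locally absolutely continuous on $[u,1)$. The
inverse $\psi_u^{-1}$ is absolutely continuous and both functions are
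monotone, so $\alpha$ is a clock. Dividing~\eqref{EqnClock} by $b-a$ and
letting $b\downarrow a$ gives the equation almost everywhere.\qed

\subsection{Proof of Theorem~\ref{ThmMinimax}}\label{SecProofMinimax}

For any positive weight $w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{EqnDual}
\Pstar\le\Big(\int_0^1\frac1w\Big)\sup_Z\int_0^1wh_Z.
\end{equation}
Taking $w=1/f$ shows that any $B$ in part (a) is at least $\Pstar$. Next
take $w(s)=\sqrt{s(1-s)}$. Since
$\tau^2\ge((1-s)\nu_x)^{1/2}(sp_x)^{3/2}$, we have
$w(s)\Psi_s''\le p_x^{-1}+\nu_x^{1/2}p_x^{-3/2}$. Hessian comparison
with $-\Ent(p)-4\sum_x\sqrt{\nu_xp_x}$ gives $\int wh_Z\le\log S+4$.
Thus $\Pstar$ is finite. By Fatou's lemma, upper bounds on
$\int\sqrt{h_Z}$ and $\int h_Z/f$ that hold for all targets extend to
$\Hset$.

\paragraph{Existence of an optimal $f$.}
Choose $h_n\in\Hset$ with $\int\sqrt{h_n}\to\sqrt{\Pstar}$. For
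$x,y\ge0$, with the convention $0/0=0$,
\[
\sqrt{\frac{x^2+y^2}2}-\frac{x+y}2\ge\frac{(x-y)^2}{6(x+y)}.
\]
Apply this with $x=\sqrt{h_n}$ and $y=\sqrt{h_m}$. Since
$(h_n+h_m)/2\in\Hset$, the integral of the right side tends to zero. By
Cauchy--Schwarz, $\sqrt{h_n}$ is a Cauchy sequence in $L^1$. Denote its
limit by $\sqrt{h^\star}$.

For $h\in\Hset$ and $\eta>0$, convexity and Fatou's lemma give
$\int\sqrt{h^\star+\eta h}\le\sqrt{(1+\eta)\Pstar}$. Equality holds at
$\eta=0$. Differentiating there by monotone convergence yields
\begin{equation}\label{EqnFirstOrder}
\int\frac h{\sqrt{h^\star}}\le\sqrt{\Pstar}=\int\sqrt{h^\star}
\qquad\text{for all }h\in\Hset.
\end{equation}
A martingale that jumps once at an independent uniform time has a
positive density. Hence $h^\star>0$ almost everywhere, and
$f=\sqrt{h^\star/\Pstar}$ achieves $B=\Pstar$.

\paragraph{Upper bounds.}
Let $f$ and $B$ be as in part (a), and let $t_0,\dots,t_n$ be the
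quantile grid with $n$ steps. Take any martingale $M_0,\dots,M_n$. Embed
it in continuous time by making the $j$th jump at an independent time
with density $nf$ on $(t_{j-1},t_j)$. On that cell, the resulting
martingale has density
$h(s)=nf(s)\,\E[\Psi_s(M_j)-\Psi_s(M_{j-1})]$. By
Theorem~\ref{ThmRange}(b), we have $h\in\Hset$. Therefore
\begin{equation}\label{EqnKey}
\sum_{j=1}^n\int_{t_{j-1}}^{t_j}\E[\Psi_u(M_j)-\Psi_u(M_{j-1})]\,du
=\frac1n\int\frac hf\le\frac Bn.
\end{equation}
With $n=N$, Proposition~\ref{PropGrid} now gives part (a).

For the tuned bound, take $B=\Pstar$ and $n=mN$, and set $t_j=0$ for
$j<0$. Keep the endpoints and those $t_j$ whose index lies in a
uniformly random residue class modulo $m$. This grid has at most $N+1$
steps. For $u\in(t_{j-1},t_j)$, the preceding grid point is $t_{j-l}$,
with $l$ uniform on $\{1,\dots,m\}$. The integrand
in~\eqref{EqnOneStep} thus has expectation at most
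\[
\sum_{i=0}^{m-1}\Big(1-\frac im\Big)D_u(t_{j-i-1},t_{j-i}).
\]
For each $i$, apply~\eqref{EqnKey} to the delayed martingale
$M_j=\pi_{t_{j-i}}$. The expected error per coordinate is at most
$\frac{m+1}2\cdot\frac{\Pstar}{mN}$. Letting $m\to\infty$ gives
$\mathsf E_{N+1}^{\rm tun}\le\Pstar/(2N)$.

\paragraph{Lower bounds.}
Fix a target and a compact interval $J\subset(0,1)$, and divide $J$ into
$K$ equal cells. Let $\underline h$ be the step function formed by the
minima of $h_Z$ on the cells, and let $\rho_K$ be the largest value of
$\rho$ across a cell. Any $N$-step grid cuts these cells into at most
$N+K$ pieces $[a,b]$. By Cauchy--Schwarz,
\[
\Sigma:=\sum_{[a,b]}(b-a)\int_a^b\underline h
\ge\frac1{N+K}\Big(\int_J\sqrt{\underline h}\Big)^2.
\]
For $u$ in a piece, the bounds~\eqref{EqnSandwich}
and~\eqref{EqnDensity} give $D_u(a,u)\ge\int_a^u\underline h$ and
$D_u(a,b)\ge\rho_K^{-1}\int_a^b\underline h$. The first inequality
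and~\eqref{EqnOneStep} imply $\Err(Z;\mathbf s)/d\ge\Sigma/2$. The
second, with $M=\pi$ in~\eqref{EqnGrid}, shows that the worst case for
the grid is at least $\Sigma/\rho_K$. Let $N\to\infty$, then
$K\to\infty$, and then $J\uparrow(0,1)$. Taking the supremum over
targets completes part (b).\qed

\subsection{Proof of Theorem~\ref{ThmValues}}\label{SecProofValues}

Each upper bound uses~\eqref{EqnDual}, and the corresponding schedule is
$f\propto1/w$. Write $L=\log S$ and $t=1-s$. For $d$ copies of one
uniform symbol, $\TC(Z)=(d-1)L$. Theorem~\ref{ThmMinimax}(a) with $N=1$
thus gives $\Pstar\ge L$ for every reference. Under masking,
$\Psi_s''=1/p_x$, so the weight $w=1$ gives equality.

\paragraph{Binary uniform reference.}
Let $w(s)=g_2(s^2)^{-1/2}$ and $\Lambda=\int1/w$. Applying
Cauchy--Schwarz to the series~\eqref{EqnG} gives
$g_2(s\alpha)^2\le g_2(s^2)g_2(\alpha^2)$. By Theorem~\ref{ThmODE}(a),
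\[
\int_0^1wh_Z\le\int_0^1\sqrt{g_2(\alpha(s)^2)}\,\alpha'(s)\,ds\le\Lambda.
\]
Hence $\Pstar\le\Lambda^2$. The duplicated pair has $h_Z(s)=g_2(s^2)$
and attains this value.

\paragraph{Binary absorbing reference.}
Let $w(s)=2\sqrt t$, so that $\int1/w=1$. We have
$1-s\alpha=(1-\alpha)+\alpha t\ge2\sqrt{\alpha(1-\alpha)t}$. By
Theorem~\ref{ThmODE}(b),
\[
\int_0^1wh_Z\le\int_\mu^1\frac{\mu\,d\alpha}{\alpha^{3/2}(1-\alpha)^{1/2}}
=2\sqrt{\mu(1-\mu)}\le1.
\]
The complementary pair has $h_Z=1/(4t)$ and attains the value $1$.

\paragraph{Absorbing reference, $S\ge4$.}
Let $o$ be the absorbing symbol, and take $w=\min\{1,\sqrt{Lt}\}$, so
that $\int1/w=1+1/L$. In the entry $o$ we have $\tau\ge\max\{t,p_o\}$,
whence $w\Psi_s''\le p_o^{-1}+\sqrt L\,p_o^{-3/2}$. In the other
entries, $w\Psi_s''\le1/p_x$. Hessian comparison gives
\[
\int_0^1wh_Z\le\max_p\big\{\Ent(p)+4\sqrt{Lp_o}\big\}\le L+5,
\]
where we used $\Ent(p)\le\log2+(1-p_o)L$. Thus $\Pstar\le L+O(1)$.

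\paragraph{Uniform reference, $S\ge4$.}
Let $\epsilon=1/(2L)$, $w=\sqrt{t/(t+\epsilon)}$ and $\omega=dw/dt$.
Direct integration gives
\begin{equation}\label{EqnWeights}
\int_0^1\frac{dt}w=1+\frac{\log L}{4L}+O(1/L),\qquad
\int_0^1\omega\log\frac1t\,dt=\int_0^1\frac wt\,dt=\log L+O(1).
\end{equation}

For the lower bound, use the duplicated pair. The inequalities
$C'(z)\ge(1-\frac1S)(L+\log z)$ and $C''(z)\ge(1-\frac1S)/(1-z)$ give
\[
g_S(s^2)\ge\Big(1-\frac1S\Big)\Big(\frac L{w^2}-1-2\log\frac1s\Big).
\]
Since $\sqrt{(x-y)_+}\ge\sqrt x-y/\sqrt x$ for $x>0$ and $y\ge0$, we
obtain
\[
\int_0^1\sqrt{h_Z}\ge\sqrt{1-1/S}\,
\Big(\sqrt L\int_0^1\frac1w-\frac3{\sqrt L}\Big).
\]
Squaring gives $\Pstar\ge L+\frac12\log L-O(1)$.

For the upper bound, fix a target, and let $Y_s=S\pi_s(x)$ for an
independent uniform symbol $x$. Then $Y_s\in[0,S]$ has mean one. Define
\[
H(s)=\E\Ent(\pi_s)=\E[Y_s\log(S/Y_s)],\qquad
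R(u,s)=-\E\log(1-u+uY_s).
\]
With $u=s$ in~\eqref{EqnHess}, the identity
$sp_x(\tau+t\nu_x)=\tau^2-t^2\nu_x^2$ shows that
$\Psi_s''\le1/p_x+s^2\nu_x/\tau^2$. Hessian comparison therefore yields
\[
h_Z(s)\le-H'(s)+\partial_2R(s,s)
=-H'(s)+\frac d{ds}R(s,s)-\partial_1R(s,s).
\]
By Jensen's inequality, $R(s,s)\ge0$ and $\E(t+sY_s)^{-1}\ge1$. Also
$R(s,s)\le\log(1/t)$, and
\[
\partial_1R(s,s)=\frac1s\Big(\E\frac1{t+sY_s}-1\Big)
\ge\E\frac1{t+Y_s}-1.
\]
Multiply the bound on $h_Z$ by $w$ and integrate by parts. The only
nonzero boundary term is at $s=0$, and it is at most $H(0)\le L$. Thus
\begin{equation}\label{EqnParts}
\int_0^1wh_Z\le L+1+\int_0^1\omega\log\frac1t\,dt
-\int_0^1\E\Big[\omega Y_s\log\frac S{Y_s}+\frac w{t+Y_s}\Big]dt.
\end{equation}

For $0\le y\le S/2$ we have $y\log(S/y)\ge L\min\{y,1\}$, by concavity
and $S\ge4$. Moreover, $L\omega=\frac14t^{-1/2}(t+\epsilon)^{-3/2}$. If
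$Y_s\le1$, the bracket in~\eqref{EqnParts} is at least
\[
L\omega(t+Y_s)+\frac w{t+Y_s}-L\omega t
\ge2\sqrt{L\omega w}-L\omega t\ge\frac3{4(t+\epsilon)}.
\]
If $1<Y_s\le S/2$, it is at least
$L\omega\ge\frac1{4(t+\epsilon)^2}\ge\frac3{4(t+\epsilon)}-1$. The
remaining case has probability at most $2/S$, and the bracket is always
nonnegative. So the last integral in~\eqref{EqnParts} is at least
$\frac34\log L-O(1)$, and $\int wh_Z\le L+\frac14\log L+O(1)$. Combining
this with~\eqref{EqnDual} and~\eqref{EqnWeights} gives
$\Pstar\le L+\frac12\log L+O(1)$.

\paragraph{The duplicated pair is not extremal for $S\ge3$.}
If it were, then~\eqref{EqnFirstOrder} would hold with
$h^\star(s)=g_S(s^2)$. Near zero, $g_S$ is analytic, with
\[
g_S(z)=(S-1)\big(2z-\tfrac32(S-2)z^2+O(z^3)\big).
\]
Hence $\log g_S(e^z)$ is strictly concave for all sufficiently negative
$z$. It follows that $g_S(s\alpha)^2>g_S(s^2)g_S(\alpha^2)$ for small
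positive $s\ne\alpha$. Choose an increasing diffeomorphism $\alpha$ of
$[0,1]$ that differs from the identity, but only near zero. By
Theorem~\ref{ThmRange}(b), the density $h(s)=g_S(s\alpha(s))\alpha'(s)$
belongs to $\Hset$. It satisfies
\[
\int\frac h{\sqrt{h^\star}}>\int\sqrt{g_S(\alpha^2)}\,\alpha'
=\int\sqrt{h^\star},
\]
which contradicts~\eqref{EqnFirstOrder}.\qed

\section{Discussion}

We have shown that, per coordinate and in high dimensions, the \igc{}
theory of all targets coincides with the theory of martingales for a
single symbol. This gives the range of the kernel, an explicit test for
binary densities, and minimax schedules with their constants.

Two limitations should be kept in mind. Our lower bounds concern the
discretization error~\eqref{EqnErr}; the KL error of the output alone
can be smaller. Also, we normalize by $d$, so targets with \igc{} mass
$o(d)$, such as mixtures of a few product laws, all have limiting
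density zero.

We do not know an explicit test for $\Hset$, or the exact value of
$\Pstar$, for the uniform reference with $S\ge3$. It would also be
interesting to determine which pairs of densities a \emph{single} target
can have under two different references. Our construction uses the fact
that the channels along one path are ordered by degradation, and this
ordering is lost when two paths are considered together.

\appendix

\section{Proof of Corollary~\ref{CorTC}}\label{AppTC}

By~\cite[Proposition 1]{WaiIGC}, the quantities $\TC(Z)/d$ and
$\DTC(Z)/d$ are the integrals of $Q_Z(u,s)$ over the triangles $\{u>s\}$
and $\{u<s\}$, respectively. Integrate first in $u$. Each of $\TC/d$,
$\DTC/d$ and $\mathsf G/d$ then has the form
$\int_0^1\partial_t\E F_s(\pi_t)|_{t=s}\,ds$, where $F_s$ is
\[
\Phi_1-\Phi_s,\qquad\Phi_s,\qquad\tfrac12s(1-s^2)\Psi_s,
\]
respectively. By~\eqref{EqnHess}, the ratios of the third Hessian to the
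first and second are
\begin{equation}\label{EqnRatios}
\frac{s(1+s)}2\cdot\frac{sp_x(\tau+\nu_x)}{\tau(sp_x+\nu_x)}\le1,
\qquad
\frac{1-s^2}2\Big(1+\frac{\nu_x}\tau\Big)\le\frac{(1+s)(2-s)}2\le\frac98.
\end{equation}
Hessian comparison gives both bounds.

For optimality, let $M$ jump once, at time $\theta$, from an interior
point $p$ to $p\pm\epsilon(e_x-e_y)$ with a fair sign. Consider the
targets from Lemma~\ref{LemCode}, with all quantities averaged over
$\Code$. We have
\[
\frac{\TC}d=\int_0^1D_u(0,u)\,du,\qquad
\frac{\DTC}d=\int_0^1D_u(u,1)\,du.
\]
For $u\ne\theta$, the integrands converge to their values for $M$. The
sum of the two integrals is $c_Z(1,1)$, which also converges. By Fatou's
lemma, each integral therefore converges to its value for $M$.
Moreover, the bound~\eqref{EqnDensity} gives
$\liminf\mathsf G/d\ge\frac12\theta(1-\theta^2)D_\theta(0,1)$, with $D$
computed for $M$.

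As $\epsilon\to0$, the ratios of these limits become weighted averages,
over the entries $x$ and $y$, of the ratios in~\eqref{EqnRatios} at
$s=\theta$. The first ratio tends to $1$ as $\theta\to1$. If
$\nu_x,\nu_y>0$, the second tends to $9/8$ when $\theta=1/2$ and
$p_x,p_y\to0$, which is possible when $S\ge3$.\qed

\end{document}
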